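# A Short Proof of the Tikhonov Regularization Theorem for Set-Valued Variational Inequalities

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of He's theorem on the Tikhonov regularization of set-valued variational inequalities. The constraint set is a nonempty closed convex subset of $\mathbb{R}^n$. The mapping is upper semicontinuous, has nonempty compact convex values, and satisfies a weak coercivity condition. The theorem says that every regularized problem is solvable and that the solutions are uniformly bounded. We obtain both assertions from one inequality and one application of Kakutani's theorem, without solving any auxiliary problem on a truncated constraint set.

## 1. Introduction

Let $K\subset\mathbb{R}^n$ be nonempty, closed, and convex, and let $F:K\to 2^{\mathbb{R}^n}$ have nonempty values. A point $x\in K$ solves the generalized variational inequality $\mathrm{GVIP}(F,K)$ if some $x^*\in F(x)$ satisfies

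$$\langle x^*,y-x\rangle\ge 0,\quad \forall y\in K. \tag{1.1}$$

Such points form the set $\mathrm{SOL}(F,K)$. The Tikhonov regularization replaces $F$ by $F+\varepsilon I$, where $\varepsilon>0$ and $I$ is the identity. Write $K_r:=\{x\in K:\|x\|\le r\}$. Extending the single-valued results of [2, 3], He [1, Theorem 4.1] obtained the following theorem, which needs no monotonicity.

**Theorem 1.1.** *Suppose that $F$ is upper semicontinuous, that its values are nonempty, compact, and convex, and that it satisfies*

(A) *for some $r>0$, each $x\in K\setminus K_r$ admits a point $y\in K$ such that $\|y\|<\|x\|$ and $\langle x^*,y-x\rangle\le 0$ for all $x^*\in F(x)$.*

*Then, for each $\varepsilon>0$, $\mathrm{SOL}(F+\varepsilon I,K)$ is nonempty and $\bigcup_{0<t\le\varepsilon}\mathrm{SOL}(F+tI,K)$ is bounded.*

The proof in [1] truncates $K$. It first solves the problem on compact convex subsets, using the KKM lemma, a Minty-type argument, and Sion's minimax theorem. It then transfers (A) to $F+\varepsilon I$ and shows that a solution on a large truncation, whether on the bounding sphere or inside it, is a solution on $K$. A further estimate gives boundedness.

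Truncation is also the usual method for equilibrium problems; see [4], [5, Propositions 5.2 and 5.4], and [6, Proposition 3.2]. In that setting, the closely related paper [7] treats coercivity and regularization without monotonicity. A second approach to unbounded sets proves, by degree theory or a Leray–Schauder alternative, that there is either a solution or an exceptional family of elements, and then excludes the latter; see [8, 9].

Our proof rests on the observation that (A) survives multiplication of $F$ by any nonnegative function, even one that vanishes. We therefore leave $K$ unchanged and multiply $F$ by a continuous cutoff $\theta$ equal to $1$ on $K_r$. With $P$ denoting the projection onto $K$, the mapping

$$z\longmapsto -\varepsilon^{-1}\theta(Pz)F(Pz) \tag{1.2}$$

has convex values, a closed graph, and bounded range, so it has a fixed point $z$. The inequality that bounds the regularized solutions also places $Pz$ in $K_r$, where the cutoff has no effect. Hence $Pz$ solves the regularized problem.

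The ingredients are classical. The substitution $x=Pz$ is that of Robinson's normal map [10]. Deducing a fixed point from an a priori bound is the method of Leray–Schauder and Schaefer [11], and a cutoff function is a standard way to carry it out without degree theory [12]. Our contribution is the resulting direct proof of Theorem 1.1 through (1.2), which we have not seen elsewhere.

That proof is given under Theorem 4.1 and uses only the textbook facts in Section 2. For completeness, we also prove the accompanying existence and convergence theorems of [1].

## 2. Preliminaries

Throughout, $K$ and $F$ are as in (1.1). The Euclidean projection $P:\mathbb{R}^n\to K$ is continuous and satisfies

$$\langle Pz-z,\,y-Pz\rangle\ge 0,\quad \forall z\in\mathbb{R}^n,\ \forall y\in K. \tag{2.1}$$

**Definition 2.1.** We call $F$ *upper semicontinuous* if $\{x\in K:F(x)\subset V\}$ is open in $K$ whenever $V\subset\mathbb{R}^n$ is open.

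**Lemma 2.2.** *Let $F$ be upper semicontinuous with compact values. If $x_k\to x$ in $K$ and $x_k^*\in F(x_k)$, then a subsequence of $(x_k^*)$ converges to a point of $F(x)$. In particular, $F$ is bounded on compact subsets of $K$.*

*Proof.* Upper semicontinuity gives $\operatorname{dist}(x_k^*,F(x))\to0$, and $F(x)$ is compact. This proves the first assertion, which rules out $\|x_k^*\|\to\infty$ along any sequence $(x_k)$ in a compact subset of $K$. □

We need Kakutani's theorem [13] only for a ball.

**Lemma 2.3.** *Let $B=\{z\in\mathbb{R}^n:\|z\|\le R\}$ with $R>0$. If $T:B\to2^B$ has nonempty convex values and a closed graph, then $z\in T(z)$ for some $z\in B$.*

*Remark 2.4.* For a reader who prefers to assume only Brouwer's theorem, we recall the standard partition-of-unity derivation; compare [14]. Suppose that $T$ has no fixed point. By strict separation, the sets

$$U_p:=\{z\in B:\langle p,w-z\rangle>0\text{ for all }w\in T(z)\},\quad p\in\mathbb{R}^n,$$

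cover $B$. They are open in $B$ because the graph of $T$ is compact. Take a continuous partition of unity $(\beta_i)$ subordinate to a finite subcover $(U_{p_i})$, and put $p(z):=\sum_i\beta_i(z)p_i$. Then $\langle p(z),w-z\rangle>0$ for all $w\in T(z)$, and so $p(z)\ne0$. Brouwer's theorem gives a point $z=Rp(z)/\|p(z)\|$. At this point $\langle p(z),w-z\rangle\le0$ for all $w\in B$, a contradiction.

## 3. Coercivity Conditions and Existence of Solutions

Condition (A) goes back to [15, 16]. Our arguments involve only one element of $F(x)$ at a time, so we may let $y$ depend on that element:

(A′) For some $r>0$, whenever $x\in K\setminus K_r$ and $x^*\in F(x)$, there is $y\in K$ such that $\|y\|<\|x\|$ and $\langle x^*,y-x\rangle\le0$.

Clearly (A) implies (A′) with the same $r$.

The next result contains [1, Theorem 3.8]. It is not used in Section 4. Its hypothesis is itself a statement about compact subsets of $K$, and its proof is a condensed form of the known truncation argument [1, 4, 5].

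**Theorem 3.1.** *Suppose that* (A′) *holds and that $F$ has the variational inequality property, that is, $\mathrm{SOL}(F,D)\neq\emptyset$ for all nonempty compact convex $D\subset K$. Then $\mathrm{SOL}(F,K)\ne\emptyset$.*

*Proof.* Take $m>r$ with $K_m\ne\emptyset$. There are $x\in K_m$ and $x^*\in F(x)$ such that $\ell(y):=\langle x^*,y-x\rangle$ is nonnegative on $K_m$. Some $y_0\in K$ satisfies $\|y_0\|<m$ and $\ell(y_0)\le0$: take $y_0=x$ if $x\in K_r$, and use (A′) otherwise. Thus $\ell(y_0)=0$, and $y_0$ is a local minimizer of $\ell$ on $K$. Since $\ell$ is affine and $K$ is convex, $y_0$ is a global minimizer. Hence $\ell\ge0$ on $K$. □

## 4. The Tikhonov Regularization

The following statement contains Theorem 1.1.

**Theorem 4.1.** *Let $K\subset\mathbb{R}^n$ be nonempty, closed, and convex. Suppose that $F:K\to2^{\mathbb{R}^n}$ is upper semicontinuous, has nonempty compact convex values, and satisfies* (A), *or merely* (A′), *with radius $r$. Then*

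$$\emptyset\ne\mathrm{SOL}(F+\varepsilon I,K)\subset K_r,\quad\forall\varepsilon>0. \tag{4.1}$$

*Proof.* Fix $\varepsilon>0$. Suppose that $x\in K$, $x^*\in F(x)$, and $\lambda\ge0$ satisfy

$$\langle\lambda x^*+\varepsilon x,\,y-x\rangle\ge0,\quad\forall y\in K. \tag{4.2}$$

Then $x\in K_r$, since otherwise the point $y$ supplied by (A′) would give

$$\langle\lambda x^*+\varepsilon x,\,y-x\rangle\le\varepsilon\langle x,y-x\rangle\le\varepsilon\|x\|\,(\|y\|-\|x\|)<0. \tag{4.3}$$

Taking $\lambda=1$ proves the inclusion in (4.1).

For existence, let $\theta(x):=\max\{0,\min\{1,\,r+1-\|x\|\}\}$, which equals $1$ on $K_r$ and $0$ on $K\setminus K_{r+1}$. Define

$$T(z):=-\varepsilon^{-1}\theta(Pz)F(Pz),\quad z\in\mathbb{R}^n. \tag{4.4}$$

The values of $T$ are nonempty and convex. They all lie in one closed ball $B$ centered at the origin, because $F$ is bounded on $K_{r+1}$. The graph of $T$ is closed by Lemma 2.2 and the continuity of $P$ and $\theta$. Hence Lemma 2.3 gives $z\in B$ with $z\in T(z)$.

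Put $x:=Pz$, so that $-\varepsilon z=\theta(x)x^*$ for some $x^*\in F(x)$. Multiplying (2.1) by $\varepsilon$ gives (4.2) with $\lambda=\theta(x)$. Therefore $x\in K_r$ and $\theta(x)=1$, and (4.2) says that $x\in\mathrm{SOL}(F+\varepsilon I,K)$. □

*Remark 4.2.* The truncation proof in [1] can itself be shortened. Since $F+\varepsilon I$ is upper semicontinuous, [1, Proposition 3.3] may be replaced by the classical existence theorem for set-valued variational inequalities on compact convex sets. Even then, two steps are needed besides an estimate like (4.3).

(i) The compact existence theorem must be derived from a fixed point principle. This is usually done by Ky Fan's inequality and a minimax theorem, or by Kakutani's theorem on a product space, with $F$ coupled to the solution mapping of a linear minimization problem.

(ii) The inequality obtained on $K_m$ must be extended to $K$.

The proof above needs neither step. The regularizing term $\varepsilon x$ turns the problem into the projection inequality (2.1), which already holds on all of $K$, and the fixed point supplies $x^*$ directly.

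Some fixed point principle is unavoidable, because Theorem 1.1 implies Lemma 2.3. Indeed, take $K=B$, $F=-T$, and $\varepsilon=1$, so that (A) is vacuous with $r=R$. A solution satisfies $\langle x-w,y-x\rangle\ge0$ on $B$ for some $w\in T(x)$, and the choice $y=w$ gives $x=w$.

We next recover [1, Theorem 4.3] by the same reduction as in that paper.

**Corollary 4.3.** *Let $F$ be upper semicontinuous with nonempty compact convex values. Suppose that, for some nonempty compact convex $D\subset K$, the set*

$$L:=\Big\{x\in K:\sup_{y\in D}\ \inf_{x^*\in F(x)}\langle x^*,x-y\rangle<0\Big\} \tag{4.5}$$

*is bounded or empty. Then (4.1) holds for every $r>0$ with $D\cup L\subset K_r$.*

*Proof.* Let $x\in K\setminus K_r$. The supremum in (4.5) is nonnegative. It is attained at some $y\in D$, since an infimum of affine functions is upper semicontinuous. As $\|y\|\le r<\|x\|$, condition (A) holds, and Theorem 4.1 applies. □

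Finally, let $\limsup_{\varepsilon\to0+}\mathrm{SOL}(F+\varepsilon I,K)$ denote the set of limits of convergent sequences $x_k\in\mathrm{SOL}(F+\varepsilon_kI,K)$ with $\varepsilon_k\to0+$. The usual limiting argument gives [1, Theorem 4.5].

**Theorem 4.4.** *Under the assumptions of Theorem 4.1,*

$$\emptyset\ne\limsup_{\varepsilon\to0+}\mathrm{SOL}(F+\varepsilon I,K)\subset\mathrm{SOL}(F,K)\cap K_r. \tag{4.6}$$

*Proof.* By (4.1) and the compactness of $K_r$, the upper limit is a nonempty subset of $K_r$. Let $x$ belong to it. Choose $\varepsilon_k\to0+$, $x_k\to x$ in $K$, and $x_k^*\in F(x_k)$ such that

$$\langle x_k^*+\varepsilon_kx_k,\,y-x_k\rangle\ge0,\quad\forall y\in K. \tag{4.7}$$

By Lemma 2.2, a subsequence of $(x_k^*)$ converges to some $x^*\in F(x)$. Passing to the limit in (4.7) along this subsequence gives (1.1). □

*Remark 4.5.* In particular, $\mathrm{GVIP}(F,K)$ is solvable under the assumptions of Theorem 4.1. Thus [1, Corollary 3.9] also follows without truncating the constraint set.
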